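# Exact minimax rates for sparse topic models, with and without known anchor words

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic model factorizes the expected frequencies of $p$ words in $n$ documents of length $N$ into a $p\times K$ word-topic matrix $A$ and a $K\times n$ topic-document matrix $W$. For $A$ with $s$ non-zero entries, Bing, Bunea and Wegkamp proved a lower bound of order $K\sqrt{s/(nN)}$ on the $\ell_1$ error. They matched it up to a logarithmic factor when frequent anchor words are supplied and the topics are weakly correlated.

We determine the minimax rate up to absolute constants, under explicit sample size conditions. The rate is sharp jointly in the sparsity, the number of topics, the document length, the anchor probability, the word heterogeneity and the topic correlation. With given anchor words it contains no logarithm, and a tuning-free estimator attains it. With unknown anchor words and weakly correlated topics, the rate acquires one additive logarithmic term. We prove that this term is unavoidable, and attain the resulting rate in polynomial time without knowing $K$.

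## 1 Introduction

Topic models summarize a corpus by a few distributions over a dictionary (Hofmann, 1999). One observes independent frequency vectors $X_1,\dots,X_n\in\mathbb R^p$ with

$$NX_i\sim \mathrm{Multinomial}_p(N,\Pi_i),\qquad \Pi=(\Pi_1,\dots,\Pi_n)=AW,\qquad N\ge2. \tag{1}$$

The columns of $A\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{K\times n}$ are probability vectors. Both matrices are unknown, and the target is $A$. Two standard assumptions make it identifiable (Donoho and Stodden, 2004; Arora, Ge and Moitra, 2012).

**Assumption 1 (separability).** Every topic $k$ has an *anchor word*: a word $j$ such that $A_{jk}$ is the only non-zero entry of row $j$.

**Assumption 2.** The matrix $C=n^{-1}WW^\top$ satisfies $\lambda_{\min}(C)\ge\kappa/K$ for some $\kappa>0$.

Since $\mathbf 1^\top C\mathbf 1=1$, necessarily $\kappa\le1$.

For dense $A$, rates that are optimal up to logarithms are due to Ke and M. Wang (2024) for fixed $K$, and to Bing, Bunea and Wegkamp (2020a) for growing $K$. The sparse case was treated by Bing, Bunea and Wegkamp (2020b), henceforth BBW. Given a set $L$ of anchor words and its partition by topic, their Theorem 2 and its corollary yield

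$$\|\widehat A-A\|_1\lesssim K\sqrt{\frac{\|A\|_0\log d}{nN}},\qquad d=n\vee p, \tag{2}$$

with probability $1-O(1/d)$. The hypotheses include the following.

- **(C1)** Every word in $L$ has corpus frequency at least $c_0\log d/N$, for a large constant $c_0$.
- **(C2)** The topics have comparable frequencies, and $\kappa\asymp1$.
- **(C3)** $\sum_{j\notin L}\|A_{j\cdot}\|_0\|A_{j\cdot}\|_\infty\lesssim\|A\|_0\min_{j\in L}\|A_{j\cdot}\|_\infty$.

Later bounds also carry logarithms. Wu, Zhang and Cai (2023) match upper and lower bounds for row-sparse $A$ up to a logarithmic factor. Tran, Liu and Donnat (2023) treat rapidly decaying columns for fixed $K$. Also for fixed $K$, Ke and J. Wang (2024) obtain the rate $\sqrt{p\log n/(nN)}$ for short documents when $A$ is well conditioned, a condition that we do not impose.

To our knowledge, (2) is still the best guarantee for entrywise sparse $A$ with growing $K$. It leaves open whether the logarithm is needed, what the rate is when (C1)–(C3) fail, and what it costs to find $L$.

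### 1.1 Our contributions

Let $\delta$ be a lower bound on the probability that a topic gives to its selected anchor words. Define

$$\tau(A)=\sum_{j=1}^p\|A_{j\cdot}\|_0\|A_{j\cdot}\|_\infty,\qquad v=\frac1\kappa\Big(1+\frac1{N\kappa\delta}\Big).$$

One always has $K\le\tau(A)\le\|A\|_0\wedge K^2$. For matrices with $\|A\|_0\le s$ and $\tau(A)\le\tau$, the two rates of this paper are

$$\psi=K\sqrt{\frac{v}{nN}\Big(s+\frac\tau\delta\Big)},\qquad \psi^*=K\sqrt{\frac1{nN}\Big(s+\frac{\tau+K\log(1/\delta)}{\delta}\Big)}. \tag{3}$$

**New minimax lower bounds.** Theorem 1 shows that the error is at least of order $\psi$ when the anchor words are given, and $\psi^*$ when they are not. The lower bound of BBW accounts only for the term $K\sqrt{s/(nN)}$.

**An estimator with the exact rate.** Theorem 2 and Corollary 3 show that a tuning-free estimator attains $\psi$ without any of (C1)–(C3). Under the hypotheses of BBW, it removes the logarithm from (2). For long documents it improves their factor $\kappa^{-1}$ to the optimal $\kappa^{-1/2}$. It also adapts to approximate sparsity.

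**The cost of finding the anchor words.** Theorem 4 and Corollary 5 attain $\psi^*$ for fixed $\kappa$, with $L$ and $K$ unknown. On one natural class, the minimax rate is $K\sqrt{s/(nN)}$ if the anchor words are given and $K\sqrt{s\log s/(nN)}$ if they are not.

### 1.2 Notation

The norms $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\mathrm{dist}(\widehat A,A)$ for the minimum of $\|\widehat A-A\|_1$ over column permutations. Constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

The word and topic frequencies are $\mu=\Pi\mathbf 1/n$ and $\pi=W\mathbf 1/n$. Let $\gamma_k=K\pi_k$, with maximum $\overline\gamma$ and minimum $\underline\gamma$. With $D_W=\mathrm{diag}(\pi)$, set

$$\Theta=n^{-1}\Pi\Pi^\top,\qquad Q=AD_W,\qquad M=D_W^{-1}CD_W^{-1}.$$

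If $\mu_j>0$, then $B_{j\cdot}=Q_{j\cdot}/\mu_j$ is a probability vector.

## 2 Minimax lower bounds of $\|\widehat A-A\|_1$

Let $\mathcal A^*$ be the set of pairs $(A,W)$ such that

$$\|A\|_0\le s,\qquad \tau(A)\le\tau,\qquad \lambda_{\min}(C)\ge\kappa/K,\qquad 1/8\le\underline\gamma\le\overline\gamma\le8,$$

and every topic $k$ has an anchor word $j$ with $A_{jk}\ge\delta$. Let $\mathcal A\subset\mathcal A^*$ be the subclass in which word $k$ is such an anchor word for topic $k$. Thus the anchor words are known in $\mathcal A$ and unknown in $\mathcal A^*$. We consider the range

$$p\ge2K,\quad 4K\le\tau\le s\wedge K^2,\quad s\le pK,\quad \delta\le\tfrac14,\quad\kappa\le\tfrac1{128},\quad n\ge8K\log(20K). \tag{4}$$

The choice $\tau=s\wedge K^2$ places no constraint on $\tau(A)$.

**Theorem 1.** *Assume (1) and (4). There is an absolute constant $c>0$ such that the following hold.*

*(a) If $(N\kappa\delta)^2\ge1\wedge(s/n)$, then*
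$$\inf_{\widehat A}\sup_{\mathcal A}\mathbb P\big\{\|\widehat A-A\|_1\ge c(K\wedge\psi)\big\}\ge1/5.$$

*(b) If $K/\delta\le s\wedge p$, then*
$$\inf_{\widehat A}\sup_{\mathcal A^*}\mathbb P\big\{\mathrm{dist}(\widehat A,A)\ge c(K\wedge\psi^*)\big\}\ge1/5.$$

**Remark 1.** The terms in (3) have different origins. The term $s$ comes from noise in the word counts. The term $\tau/\delta$ comes from noise in the anchor counts, which propagates to the frequent words. It shows that (2) is false without a condition like (C3). The factor $1+1/(N\kappa\delta)$ arises because $W$ is unobserved. The term $K\log(1/\delta)/\delta$ arises because an anchor word can hide among about $1/\delta$ words that are nearly anchor words.

## 3 Estimation of $A$

In this section we are given, for each topic $k$, a non-empty set $L_k$ of its anchor words. Let $E\in\{0,1\}^{p\times K}$ have the indicator of $L_k$ as column $k$, and put $\delta_k=\sum_{j\in L_k}A_{jk}$.

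### 3.1 Recovery of $A$ in the noise-free case

We have $E^\top A=\mathrm{diag}(\delta_1,\dots,\delta_K)$. The matrix $F=A(E^\top A)^{-1}$ satisfies $\Pi=FE^\top\Pi$. With $G=E^\top\Theta E$ and $m=E^\top\mu$, it follows that

$$F=\Theta EG^{-1},\qquad Q=F\,\mathrm{diag}(m).$$

Row $j$ of $Q$ is non-negative and sums to $\mu_j$. Rescaling the columns of $Q$ to unit sums gives $A$.

### 3.2 Estimation of $A$ in the noisy case

For $a\ge0$, let $P_a$ be the Euclidean projection onto $\{u\in\mathbb R^K:u\ge0,\ \|u\|_1=a\}$.

**Algorithm 1.**

1. Compute $\widehat\mu=n^{-1}\sum_iX_i$ and
$$\widehat\Theta=\frac1{n(N-1)}\sum_{i=1}^n\big\{NX_iX_i^\top-\mathrm{diag}(X_i)\big\}.$$
Put $\widehat G=E^\top\widehat\Theta E$ and $\widehat m=E^\top\widehat\mu$.
2. Set $\widehat Q=\widehat\Theta E\widehat G^{-1}\mathrm{diag}(\widehat m)$, or $\widehat Q=0$ if $\widehat G$ is singular.
3. Set $\widetilde Q_{j\cdot}=P_{\widehat\mu_j}(\widehat Q_{j\cdot})$ for every $j$.
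4. Obtain $\widehat A$ by rescaling the columns of $\widetilde Q$ to unit sums. Replace a zero column by any probability vector.

### 3.3 Comparison with existing methods

**Comparison with Bing, Bunea and Wegkamp (2020a).** That paper uses $\widehat\Theta$ and, with one anchor word per topic, the identity $F=\Theta EG^{-1}$. We pool the anchor counts within each topic, so only their total probability matters.

**Comparison with Arora et al. (2013) and BBW.** Both solve a quadratic program over the simplex for each word. The observation that this constraint yields adaptation to sparsity is due to BBW. We instead invert first and then project in the Euclidean metric, which cannot increase the Euclidean error of a row. This error can be bounded by second moments alone. No union bound is taken, and no frequency threshold or ridge parameter is needed.

## 4 Upper bounds of $\|\widehat A-A\|_1$

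Let $\rho_j=\max_kA_{jk}/\delta_k$. For $S\subseteq[p]\times[K]$, let $s_j$ be the number of elements of $S$ in row $j$, and let $\|A_{S^c}\|_1$ be the sum of the entries of $A$ outside $S$.

**Theorem 2.** *Assume (1), Assumptions 1 and 2, and $\min_k\delta_k\ge\delta$. There is an event $\mathcal E$ with*
$$\mathbb P(\mathcal E^c)\le\frac{33K^2v}{nN\delta}$$
*such that, for every $S$, the output of Algorithm 1 satisfies*
$$\mathbb E\big[\|\widehat A-A\|_1\mathbf 1_{\mathcal E}\big]\lesssim\frac{\overline\gamma}{\underline\gamma}\Bigg\{\|A_{S^c}\|_1+K\sqrt{\frac v{nN}\sum_{j=1}^ps_j(1+\rho_j)}\Bigg\}.$$

We call $r$ the *minimax rate* over a class if the lower bound of Theorem 1 holds at level $cr$, and some estimator has error $\lesssim r$ with probability at least $9/10$ throughout the class.

**Corollary 3 (exact rate with given anchor words).** *Assume the conditions of Theorem 1(a) and $nN\delta\ge660K^2v$. Then the minimax rate over $\mathcal A$ is $K\wedge\psi$, and Algorithm 1 attains it. If $\tau=K^2$, the condition $nN\delta\ge660K^2v$ can be dropped, and the minimax expected loss is also of order $K\wedge\psi$.*

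For any values of $N,\delta,\kappa,s,\tau,K,p$ allowed by (4), all these conditions hold once $n$ exceeds an explicit threshold.

**Remark 2 (comparison with the main theorem of BBW).** Take $S=\mathrm{supp}(A)$.

1. Under (C1)–(C3) we can take $N\delta\gtrsim c_0K\log d$, so that $v\asymp1$. Also $\sum_js_j(1+\rho_j)\lesssim\|A\|_0$, because $\rho_j\le1$ on $L$. The bound is then $K\sqrt{\|A\|_0/(nN)}$, and $\mathbb P(\mathcal E^c)\lesssim K/(n\log d)$.
2. For balanced topics, (C1) requires *each* selected anchor word to have probability $\gtrsim K\log d/N$ in its topic. For $\kappa\asymp1$, we have $v\asymp1$ as soon as their *total* probability is $\gtrsim1/N$. By Theorem 1(a), this threshold is optimal.
3. The leading term of BBW's Theorem 2 is proportional to $\kappa^{-1}$. Ours is proportional to $\sqrt v$, which is $\lesssim\kappa^{-1}$ under (C1) and $\asymp\kappa^{-1/2}$ when $N\kappa\delta\ge1$.
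4. The confidence level in (2) is recovered by the median device of Nemirovsky and Yudin (1983). Split every document into $\lceil8\log d\rceil$ equal parts and run Algorithm 1 on each resulting corpus. Under (C1)–(C3), and since $n\ge K$, each output satisfies (2) with probability at least $3/4$. By Hoeffding's inequality, a majority do so with probability at least $1-1/d$. The output with the smallest median distance to all outputs then satisfies (2) with three times the constant.

## 5 Selection of $K$ and $L$

We now remove the assumption that anchor words are supplied. The procedure takes as inputs $\kappa$, a lower bound $\theta$ on the corpus frequency of one anchor word per topic, and a level $\alpha\le1/2$. With $c_1$ a large absolute constant, put

$$t=\log\frac{p\wedge\theta^{-1}}\alpha,\qquad\varepsilon=\frac{c_1}\kappa\sqrt{\frac t{nN\theta}},\qquad g=2^{-12}\kappa,\qquad\varrho=\frac{6\varepsilon}g.$$

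**Algorithm 2.**

1. Draw at random three disjoint parts of $N'=\lfloor N/3\rfloor$ words from each document. Call the frequency matrices $X^{(1)},X^{(2)},X^{(3)}$.
2. Let $\widehat\mu=X^{(1)}\mathbf 1/n$ and $\widehat T=\{j:\widehat\mu_j\ge\theta/2\}$. For $j,l\in\widehat T$, put
$$\widehat R_{jl}=\frac{\sum_iX^{(1)}_{ji}X^{(2)}_{li}}{n\widehat\mu_j\widehat\mu_l},\qquad y_j=\frac{\widehat R_{j\cdot}}{2\|\widehat R\|_\infty}.$$
3. Measure distances in $\ell_\infty$. Call $j$ *extreme* if no convex combination of $\{y_l:\|y_l-y_j\|_\infty>\varrho\}$ lies within $2\varepsilon$ of $y_j$.
4. Greedily choose a maximal set $j_1,\dots,j_{\widehat K}$ of extreme words at pairwise distances greater than $2\varrho$.
5. Run Algorithm 1 on $X^{(3)}$ with $L_k=\{j_k\}$.

Steps 3 and 4 adapt the "robust loner" test of Arora, Ge, Kannan and Moitra (2012). They require one linear program per candidate word.

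**Theorem 4.** *Assume (1), Assumption 2 and $1/8\le\underline\gamma\le\overline\gamma\le8$. Suppose that every topic has an anchor word with $\mu_j\ge\theta$. There are constants $c_2,c_3$, depending only on $\kappa$, such that the following holds. If*
$$NK\theta\ge c_2\big\{\log(np/\alpha)+\sqrt K\big\},\qquad nN\theta\ge c_2K(t+1/\alpha), \tag{5}$$
*then there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\widehat K=K$, and*
$$\mathbb E\big[\mathrm{dist}(\widehat A,A)\mathbf 1_{\mathcal E}\big]\le c_3K\sqrt{\frac1{nN}\Big(\|A\|_0+\frac{\tau(A)+Kt}{K\theta}\Big)}.$$

No gap between anchor and non-anchor words is assumed. Nor do we need the incoherence condition on $W$ that Bing, Bunea and Wegkamp (2020a) use to estimate $K$.

**Corollary 5 (exact rate with unknown anchor words).** *Fix $\kappa$, and let constants depend on it. Assume the conditions of Theorem 1(b), and either $\tau\ge K\log K$ or $\delta\le1/K$. If, for a large constant $c_4$,*
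$$N\delta\ge c_4\big\{\log(np)+\sqrt K\big\},\qquad nN\delta\ge c_4K^2\log(K/\delta),$$
*then the minimax rate over $\mathcal A^*$ is $K\wedge\psi^*$, and Algorithm 2 attains it.*

**Remark 3 (the logarithmic gap).** Fix $\kappa$ and, within the range (4), take $K^2\le s\le p$, $\tau=4K$ and $\delta=K/s$. Then (C3) holds with $s$ in place of $\|A\|_0$. Let $N$ exceed a large multiple of $s\log(np)$, so that (C1) holds too. Corollaries 3 and 5 give the minimax rates

$$K\sqrt{\frac s{nN}}\ \text{ over }\mathcal A,\qquad K\sqrt{\frac{s\log s}{nN}}\ \text{ over }\mathcal A^*.$$

Here the logarithm is exactly the cost of locating the anchor words.

## 6 Conclusion

We have identified the minimax $\ell_1$ rate for sparse separable topic models, with and without known anchor words. Both rates are attained in polynomial time, adaptively to the sparsity. Two questions remain open. One is the rate at sample sizes below the conditions of Corollary 3. The other is the rate with unknown anchor words when $\kappa\to0$ or when (5) fails.

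## Appendix A. Proofs

### A.1 Notation and two standard results

We write $X_i=N^{-1}\sum_{a=1}^Nx_{ia}$, where the words $x_{ia}$ are independent canonical basis vectors with mean $\Pi_i$. Then

$$\widehat\Theta=\frac1n\sum_{i=1}^n\frac1{N(N-1)}\sum_{a\ne b}x_{ia}x_{ib}^\top. \tag{6}$$

*Bernstein's inequality.* If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY\le y$, then for every $x>0$,

$$\mathbb P\{|Y-\mathbb EY|>\sqrt{2xy}+x\}\le2e^{-x}. \tag{7}$$

*Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Let $H$ be the Hamming distance on $\{\pm1\}^J$. If $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/4$ whenever $H(\omega,\omega')=1$, then every estimator satisfies $\max_\omega\mathbb E_\omega H(\widehat\omega,\omega)\ge3J/8$.

### A.2 Proof of Theorem 1

**Reduction.** For each $\omega\in\{\pm1\}^J$ we construct a finitely supported prior on $(A,W)$, with marginal data law $\mathbb P_\omega$, such that:

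- (i) each prior gives probability at least $19/20$ to the parameter class;
- (ii) the loss between any two matrices $A,A'$ drawn under $\omega,\omega'$ is at least $\Delta H(\omega,\omega')$;
- (iii) $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/4$ for neighbors $\omega,\omega'$.

Given $\widehat A$, let $\widehat\omega$ be the label of a closest matrix in the supports. By (ii), the loss of $\widehat A$ is at least $\Delta H(\widehat\omega,\omega)/2$. Since $H\le J$, Assouad's lemma gives an $\omega$ with $\mathbb P_\omega\{H(\widehat\omega,\omega)\ge J/8\}\ge1/4$. By (i), for some parameter in the class the loss is at least $J\Delta/16$ with probability at least $1/5$.

We use three families, each with an amplitude $h\le1/2$ and $J\Delta\gtrsim Kh$. The theorem follows by taking the largest of the resulting bounds.

In all families, topic $k$ is allotted $n_k\in[n/(2K),2n/K]$ documents. A topic not mentioned in a construction is *idle*: it consists of a single word of its own, and its documents have $W_i=e_k$.

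**Common structure of Families 1 and 2.** Let $\delta_0=\delta$ in part (a) and $\delta_0=1/2$ in part (b). Put $z=\sqrt{32\kappa}\le1/2$.

Some topics are arranged in *target pairs* $b^+,b^-$. Each pair uses $2r$ non-anchor words $(a,\sigma)$, with $a\in[r]$ and $\sigma=\pm1$. Topic $b^\pm$ gives probability $\delta_0$ to its own anchor word, and

$$A_{(a,\sigma),b^\pm}=\frac{1-\delta_0}{2r}(1\pm h\sigma\omega_{ab}).$$

The matrix $A$ will depend on $\omega$ only through these entries. So (ii) holds for the $\ell_1$ loss with $\Delta=2h/r$.

If $\delta_0=1/2$, a target column of $A$ is within $\ell_1$ distance $1$ of the same column of $A'$, and at distance at least $1$ from all other columns of $A'$. The identity permutation is then optimal, so (ii) also holds for dist.

Each document allotted to a target pair receives an independent uniform sign $Z$. By Hoeffding's inequality and (4), with probability at least $1-Ke^{-n/(8K)}\ge19/20$, both signs occur at least $n/(4K)$ times in every pair. We verify (i) on this event. For $u\in\mathbb R^K$, write $\bar u_b=(u_{b^+}+u_{b^-})/2$ and $d_b=(u_{b^+}-u_{b^-})/2$.

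In both families, a document of pair $b$ has word distribution $(1+Z\phi)P$. Here $P$ does not depend on $\omega$, while $\phi$ depends only on $\omega_{\cdot b}$ and satisfies $|\phi|\le1/2$. Flipping one bit replaces $\phi$ by some $\phi'$ in at most $4n/K$ documents. By Lemma 6 below, with norms in $L_2(P)$,

$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\lesssim\frac{nN}K\|\phi-\phi'\|^2\min\big\{1,N(\|\phi\|^2\vee\|\phi'\|^2)\big\}. \tag{8}$$

By Pinsker's inequality, (iii) holds once this divergence is at most $1/8$.

**Family 1: the term $s$.** Take $r=\lfloor s/(4K)\rfloor$ and $\lfloor K/2\rfloor$ target pairs, all using the same $2r$ words. A document of pair $b$ puts weight $(1\pm Zz)/2$ on $b^\pm$. Here $J=r\lfloor K/2\rfloor$.

The construction uses $K+2r\le p$ words. It has $\|A\|_0\le K+2rK\le s$, $\tau(A)\le3K$ and $\gamma_k\in[1/4,3]$. Moreover,

$$u^\top Cu\ge\frac1{2K}\Big\{\sum_b(\bar u_b^2+z^2d_b^2)+\sum_{k\text{ idle}}u_k^2\Big\}\ge\frac{z^2\|u\|^2}{4K}.$$

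This proves (i).

The function $\phi$ equals $\pm z$ on the two anchor words, each of $P$-mass $\delta_0/2$. It equals $zh\sigma\omega_{ab}$ on $(a,\sigma)$, which has $P$-mass $(1-\delta_0)/(2r)$. Thus $\|\phi\|^2\le z^2(\delta_0+h^2)$ and $\|\phi-\phi'\|^2\le4z^2h^2/r$. Now (8) gives

$$\mathrm{KL}\lesssim\frac{nN\kappa h^2}s\min\{1,N\kappa(\delta_0+h^2)\}.$$

For part (a), take $h^2=c\{1\wedge sv/(nN)\}$ with $c$ small. If $N\kappa\delta\ge1$, then $v\le2/\kappa$ and $\mathrm{KL}\lesssim c$. Otherwise $v\le2/(N\kappa^2\delta)$, and the hypothesis gives $s\le n(N\kappa\delta)^2$. Hence $h^2\le\delta$, and again $\mathrm{KL}\lesssim c$. For part (b), take $h^2=c\{1\wedge s/(nN)\}$.

**Family 2: the term $\tau/\delta$.** Take $r=\lfloor\tau/(4K)\rfloor\le K/4$ and form $\lfloor K/(4r)\rfloor$ blocks. Each block has its own $2r$ words $(a,\sigma)$, $r$ target pairs, and $2r$ *source topics* $a^\sigma$. Thus $J\ge rK/8$.

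Source topic $a^\sigma$ gives probability $\delta$ to its anchor word and $1-\delta$ to the word $(a,\sigma)$. Its own documents put all their weight on it. With $h'=h(1-\delta_0)/(1-\delta)\le h$, a document of pair $b$ has weights

$$\frac{1\pm Zz}4\ \text{ on }b^\pm,\qquad\frac{1-Zzh'\sigma\omega_{ab}}{4r}\ \text{ on }a^\sigma.$$

The construction uses at most $3K/2$ words. It has $\tau(A)\le\|A\|_0\le3K/2+rK\le\tau$ and $\gamma_k\in[1/8,4]$.

To bound $\lambda_{\min}(C)$, fix a block and put

$$\Sigma=\sum_{a,\sigma}u_{a^\sigma}^2,\qquad \bar u=\frac1{2r}\sum_{a,\sigma}u_{a^\sigma},\qquad \tilde d_b=\frac{h'}{2r}\sum_{a,\sigma}\sigma\omega_{ab}u_{a^\sigma}.$$

A document of pair $b$ has $2u^\top W_i=\bar u_b+\bar u+Zz(d_b-\tilde d_b)$. So the block contributes to $u^\top Cu$ at least

$$\frac\Sigma{2K}+\frac{z^2}{8K}\sum_b\big\{(\bar u_b+\bar u)^2+(d_b-\tilde d_b)^2\big\}.$$

Both $\bar u^2$ and $\tilde d_b^2$ are at most $\Sigma/(2r)$. The squared norm of $u$ on the block is therefore at most $5\Sigma+4\sum_b\{(\bar u_b+\bar u)^2+(d_b-\tilde d_b)^2\}$. Hence $\lambda_{\min}(C)\ge z^2/(32K)=\kappa/K$, proving (i).

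The perturbation of $W$ cancels that of $A$ on every non-anchor word. Indeed, in a document of pair $b$ the word $(a,\sigma)$ has probability

$$\frac{(1-\delta_0)(1+Zzh\sigma\omega_{ab})+(1-\delta)(1-Zzh'\sigma\omega_{ab})}{4r}=\frac{2-\delta-\delta_0}{4r}.$$

So $\phi$ vanishes on these words. It equals $\pm z$ on the two target anchor words, each of $P$-mass $\delta_0/4$. It equals $-zh'\sigma\omega_{ab}$ on the anchor word of $a^\sigma$, of $P$-mass $\delta/(4r)$. Thus $\|\phi\|^2\le z^2\delta_0$ and $\|\phi-\phi'\|^2\le2\delta z^2h^2/r$, and (8) gives

$$\mathrm{KL}\lesssim\frac{nN\kappa\delta h^2}\tau\min\{1,N\kappa\delta_0\}.$$

For part (a), take $h^2=c\{1\wedge\tau v/(nN\delta)\}$ and use $v\kappa\min\{1,N\kappa\delta\}\le2$. For part (b), take $h^2=c\{1\wedge\tau/(nN\delta)\}$. Part (a) is now proved.

**Family 3: the logarithmic term.** Take $r=\lfloor1/(4\delta)\rfloor$ and $J=\lfloor K/2\rfloor$ pairs of topics with disjoint vocabularies, with one bit per pair. A pair has a word $0$ and $2r$ words $(a,\sigma)$. Its first topic is always the uniform distribution $U$ on the words $(a,\sigma)$. The documents allotted to this topic put all their weight on it.

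If the bit is $-1$, the second topic is $e_0$, and its documents have weights $(1/2,1/2)$.

If the bit is $+1$, draw $a$ uniformly from $[r]$, independently across pairs, and put $f_a=(e_{(a,-1)}-e_{(a,1)})/(2r)$. The second topic is

$$\frac{e_0+h(U+f_a)}{1+h},$$

and its documents have weights $((1-h)/2,(1+h)/2)$. The word $(a,1)$ is then an anchor word of the first topic, with probability $1/(2r)\ge\delta$. Word $0$ is an anchor word of the second.

Both $\|A\|_0$ and the number of words are at most $2rK+K\le K/\delta\le s\wedge p$. Also $\tau(A)\le2K$ and $\gamma_k\in[1/4,3]$. For $0\le w\le1/2$ we have $u_1^2+u_2^2\le8\{u_1^2+(wu_1+(1-w)u_2)^2\}$, so $\lambda_{\min}(C)\ge1/(16K)$. This proves (i).

For any two matrices in the family, columns with the same index are within distance $2/3$, and columns with different indices are at distance at least $4/3$. Hence the identity permutation is optimal, and (ii) holds with $\Delta=2h/(1+h)\ge h$.

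A bit affects only the documents of its second topic, which contain $n'\le2nN/K$ words in total. Their distribution is $P=(U+e_0)/2$ if the bit is $-1$, and $P+hf_a/2$ otherwise. The $f_a$ have disjoint supports and zero sums. The $\chi^2$ divergence of the mixture over $a$ from $P^{\otimes n'}$ is therefore

$$\frac1r\Big\{\Big(1+\frac{h^2}{2r}\Big)^{n'}-1\Big\}.$$

For $h^2=\min\{1/4,\ Kr\log(1+r/4)/(nN)\}$ this is at most $1/4$, and (iii) follows from $\mathrm{TV}\le\sqrt{\chi^2}/2$. Finally, $r\log(1+r/4)\gtrsim\delta^{-1}\log(1/\delta)$. This proves part (b). ∎

**Lemma 6.** *Let $P$ be a distribution on a finite set. Let $\phi,\phi'$ have $P$-mean zero and be bounded by $1/2$ in absolute value, and put $\nu=\|\phi\|\vee\|\phi'\|$, with norms in $L_2(P)$. Let $P_\phi$ be the law of $N$ words drawn independently from $(1+Z\phi)P$, given an unobserved uniform sign $Z$. Then*
$$\mathrm{KL}(P_\phi,P_{\phi'})\le152\,N\|\phi-\phi'\|^2\min\{1,N\nu^2\}.$$

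*Proof.* For centered $f,f'$ bounded by $1/2$, the inequality $\mathrm{KL}\le\chi^2$ gives $\mathrm{KL}((1+f)P,(1+f')P)\le2\|f-f'\|^2$. By convexity, $\mathrm{KL}(P_\phi,P_{\phi'})\le2N\|\phi-\phi'\|^2$. It remains to treat $N\nu^2\le1$.

Under $P_\phi$, the law of word $a+1$ given the first $a$ words is $(1+\zeta_a\phi)P$, where

$$\zeta_a=\tanh\Big(\sum_{b\le a}\operatorname{artanh}\phi(x_b)\Big)$$

is the posterior mean of $Z$. Define $\zeta_a'$ from $\phi'$ in the same way. The function $u=\operatorname{artanh}\phi-\operatorname{artanh}\phi'$ satisfies

$$|u|\le\tfrac43|\phi-\phi'|,\qquad|u-(\phi-\phi')|\le(|\phi|+|\phi'|)\,|\phi-\phi'|.$$

Given $Z$, the variable $u(x_b)$ thus has second moment at most $3\|\phi-\phi'\|^2$. Its mean is $\mathbb E_P[u-(\phi-\phi')]+Z\,\mathbb E_P[u\phi]$, which is at most $4\nu\|\phi-\phi'\|$ in absolute value. As tanh is 1-Lipschitz,

$$\mathbb E(\zeta_a-\zeta_a')^2\le(3N+16N^2\nu^2)\|\phi-\phi'\|^2\le19N\|\phi-\phi'\|^2.$$

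The same bound with $\phi'=0$ gives $\mathbb E\zeta_a^2\le19N\nu^2$. By the chain rule,

$$\mathrm{KL}\le2\sum_{a=0}^{N-1}\mathbb E\|\zeta_a\phi-\zeta_a'\phi'\|^2\le4\sum_{a=0}^{N-1}\big\{\|\phi-\phi'\|^2\,\mathbb E\zeta_a^2+\nu^2\,\mathbb E(\zeta_a-\zeta_a')^2\big\}\le152N^2\nu^2\|\phi-\phi'\|^2.\qquad∎$$

### A.3 Proofs of Section 4

The following bound does not require the sets $L_k$ to consist of anchor words, and it serves for both Theorems 2 and 4. It is proved in Section A.5.

Let $L_1,\dots,L_K$ be disjoint non-random sets such that $E^\top A$ is invertible. As before, let $F=A(E^\top A)^{-1}$, $G=E^\top\Theta E$ and $m=E^\top\mu$. Put $D_m=\mathrm{diag}(m)$, $B_L=D_m^{-1}E^\top Q$ and $\Lambda=\lambda_{\min}(B_LMB_L^\top)$. Then

$$FD_m=QB_L^{-1},\qquad G=D_mB_LMB_L^\top D_m. \tag{9}$$

For document $i$, define

$$u_i=E^\top\Pi_i,\qquad \ell_i=u_i^\top G^{-1}u_i=W_i^\top C^{-1}W_i,\qquad b_i=\sum_ku_{ki}(G^{-1})_{kk}.$$

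Note that $n^{-1}\sum_i\ell_i=K$. Finally, put

$$q_i=1+\frac{\ell_i+b_i/N}\Lambda,\qquad V_j=\frac1{n^2N}\sum_iq_i\Big(\Pi_{ji}+\sum_kF_{jk}^2u_{ki}\Big).$$

**Lemma 7.** *Under (1) and Assumption 2, there is an event $\mathcal E$ with*
$$\mathbb P(\mathcal E^c)\le\frac{32}{n^2N}\sum_ib_i\Big(\ell_i+\frac{b_i}N\Big)+\sum_k\frac1{nNm_k} \tag{10}$$
*such that, for every $S$, Algorithm 1 satisfies*
$$\mathbb E\big[\|\widehat A-A\|_1\mathbf 1_{\mathcal E}\big]\lesssim\frac K{\underline\gamma}\Big\{\|QB_L^{-1}-Q\|_1+\|Q_{S^c}\|_1+\sum_j\sqrt{s_jV_j}\Big\}. \tag{11}$$

**Proof of Theorem 2.** Here $B_L=I$, $u_{ki}=\delta_kW_{ki}$, $m_k=\delta_k\pi_k$ and $(G^{-1})_{kk}=(C^{-1})_{kk}/\delta_k^2$. Since $\pi_k\ge C_{kk}\ge\kappa/K$, both $b_i$ and $1/m_k$ are at most $K/(\kappa\delta)$. So (10) is at most $33K^2v/(nN\delta)$.

Next, $\Lambda\ge\kappa K/\overline\gamma^2$, whence $n^{-1}\sum_iq_i\le1+\overline\gamma^2v\le2\overline\gamma^2v$. Also,

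$$\sum_kF_{jk}^2u_{ki}=\sum_k\frac{A_{jk}^2W_{ki}}{\delta_k}\le\rho_j\Pi_{ji}.$$

As $\sum_j\Pi_{ji}=1$, we get $\sum_jV_j/(1+\rho_j)\le2\overline\gamma^2v/(nN)$. By the Cauchy–Schwarz inequality,

$$\sum_j\sqrt{s_jV_j}\le\overline\gamma\sqrt{\frac{2v}{nN}\sum_js_j(1+\rho_j)}.$$

Insert this and $\|Q_{S^c}\|_1\le\overline\gamma\|A_{S^c}\|_1/K$ into (11). ∎

**Proof of Corollary 3.** Take $L_k=\{k\}$ and $S=\mathrm{supp}(A)$, so that $\sum_js_j(1+\rho_j)\le s+\tau/\delta$. We have $\mathbb P(\mathcal E^c)\le1/20$, and the loss never exceeds $2K$. Markov's inequality and Theorem 1(a) give the first claim.

If $\tau=K^2$, then $\mathbb P(\mathcal E^c)\le33(\psi/K)^2$ for every $n$. The event $\mathcal E^c$ therefore adds at most $2K\min\{1,33(\psi/K)^2\}\lesssim\psi$ to the expected loss. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 4.** Put $\epsilon_0=\sqrt{t/(nN\theta)}$. By (5), $\sqrt K\epsilon_0$ is as small as we wish when $c_2$ is large. Since $K\theta\le1$, (5) also gives $N'\ge N/4\ge2$. Let $i_k$ be an anchor word of topic $k$ with $\mu_{i_k}\ge\theta$.

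*Step 1: concentration.* Let $T=\{j:\mu_j\ge\theta/4\}$, so $|T|\le4(p\wedge\theta^{-1})$. Note that $n\ge K$ and $\Pi_{li}\le\|A_{l\cdot}\|_\infty\le8K\mu_l$. Apply (7) with $x=\log(16np/\alpha)$ and use the first part of (5). With probability at least $1-\alpha/4$,

$$\widehat T\subseteq T,\qquad X^{(2)}_{li}\le16K\mu_l\quad\text{for all }l\in T,\ i\in[n]. \tag{12}$$

Next apply (7) with $x=\log(24|T|^2/\alpha)\lesssim t$. Outside a further event of probability $\alpha/4$, for all $j,l\in T$ we have $|\widehat\mu_j-\mu_j|\lesssim\mu_j\epsilon_0$ and

$$\Big|\frac1n\sum_i\Pi_{ji}(X^{(2)}_{li}-\Pi_{li})\Big|+\Big|\frac1n\sum_i(X^{(1)}_{ji}-\Pi_{ji})X^{(2)}_{li}\Big|\lesssim K\mu_j\mu_l\epsilon_0.$$

For the last sum, we conditioned on an $X^{(2)}$ satisfying the bound in (12).

We work on these events from now on. In particular, $\widehat T$ contains $i_1,\dots,i_K$. Let $R_{jl}=\Theta_{jl}/(\mu_j\mu_l)=B_{j\cdot}MB_{l\cdot}^\top$ for $j,l\in\widehat T$. Since $C_{kk'}\le\pi_k$,

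$$\kappa K/64\le\lambda_{\min}(M)\le\|M\|_\infty=\|R\|_\infty\le8K.$$

It follows that $\|\widehat R-R\|_\infty\lesssim K\epsilon_0$, and that $\|\widehat R\|_\infty$ is within a factor $2$ of $\|M\|_\infty$.

*Step 2: geometry.* Define $y_k^*\in[0,1]^{\widehat T}$ by $y^*_{kl}=(MB_{l\cdot}^\top)_k/(2\|\widehat R\|_\infty)$. For $c_1$ large, Step 1 gives

$$\Big\|y_j-\sum_kB_{jk}y_k^*\Big\|_\infty\le\varepsilon\quad\text{for all }j\in\widehat T. \tag{13}$$

For every probability vector $\beta$,

$$g(1-\beta_k)\le\Big\|y_k^*-\sum_{k'}\beta_{k'}y_{k'}^*\Big\|_\infty\le1-\beta_k. \tag{14}$$

The upper bound holds because the $y_k^*$ lie in the unit cube. For the lower bound, restrict to the coordinates $i_1,\dots,i_K$ and put $w=e_k-\beta$, which we may assume non-zero. Then use $2\|\widehat R\|_\infty\le32K$ and

$$\|Mw\|_\infty\ge\frac{w^\top Mw}{\|w\|_1}\ge\frac{\kappa K(1-\beta_k)}{128}.$$

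Each $i_k$ is extreme. Indeed, by (13) and (14), any $l$ with $\|y_l-y_{i_k}\|_\infty>\varrho$ has $1-B_{lk}>\varrho-2\varepsilon$. Every convex combination of such $y_l$ is then farther than $g(\varrho-2\varepsilon)-2\varepsilon\ge2\varepsilon$ from $y_{i_k}$.

Conversely, each extreme $j$ has $\|y_j-y_{i_k}\|_\infty\le\varrho$ for some $k$. Otherwise $\sum_kB_{jk}y_{i_k}$ would be an admissible convex combination within $2\varepsilon$ of $y_j$. For this $k$, (13) and (14) give $g(1-B_{jk})\le\varrho+2\varepsilon$.

The points $y_{i_k}$ are at pairwise distances at least $g-2\varepsilon$, which exceeds $4\varrho$ for $c_2$ large. So Step 4 of Algorithm 2 selects exactly one word within $\varrho$ of each of them. Thus $\widehat K=K$ and, after relabeling,

$$1-B_{j_kk}\le\epsilon_1:=8\varepsilon/g^2.$$

We take $c_2$ large enough that $\sqrt K\epsilon_1\le1/4$.

*Step 3: estimation.* Constants may now depend on $\kappa$. Condition on $X^{(1)}$ and $X^{(2)}$, and apply Lemma 7 to $X^{(3)}$.

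The rows of $B_L$ are $B_{j_1\cdot},\dots,B_{j_K\cdot}$. Each row of $B_L-I$ has $\ell_1$ norm at most $2\epsilon_1$, so $\|B_L-I\|_{\rm op}\le2\sqrt K\epsilon_1\le1/2$. Hence $E^\top A=D_mB_LD_W^{-1}$ is invertible, $\|B_L^{-1}\|_{\rm op}\le2$ and $\Lambda\gtrsim K$. By the Neumann series, each row of $B_L^{-1}-I$ has $\ell_1$ norm at most $4\epsilon_1$. Since $\|Q\|_1=1$,

$$\|QB_L^{-1}-Q\|_1\le4\epsilon_1\lesssim\sqrt{\frac t{nN\theta}}. \tag{15}$$

We have $m_k\ge\theta/4$, $(G^{-1})_{kk}\le1/(m_k^2\Lambda)$ and $u_i=D_mB_LD_W^{-1}W_i$. Therefore

$$b_i\le\frac4{\theta\Lambda}\mathbf 1^\top B_LD_W^{-1}W_i.$$

Averaging over $i$ gives $n^{-1}\sum_ib_i\le4K/(\theta\Lambda)\lesssim1/\theta$. The column sums of $B_L$ are at most $1+K\epsilon_1\le2\sqrt K$, so $b_i/N'\lesssim\sqrt K/(N\theta)\lesssim K$ by (5). Also $\ell_i\le K/\kappa$. Thus $q_i\lesssim1$, and the right side of (10) is $\lesssim K/(nN\theta)$. By (5) it is at most $\alpha/2$.

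Finally, (9) gives

$$\sum_kF_{jk}^2m_k\le\frac4\theta\|Q_{j\cdot}B_L^{-1}\|^2\le\frac{16}\theta\|Q_{j\cdot}\|^2\lesssim\frac{\mu_j\|A_{j\cdot}\|_\infty}{K\theta}.$$

So $V_j\lesssim\mu_j\{1+\|A_{j\cdot}\|_\infty/(K\theta)\}/(nN)$. With $S=\mathrm{supp}(A)$, the Cauchy–Schwarz inequality yields

$$\sum_j\sqrt{s_jV_j}\lesssim\sqrt{\frac1{nN}\Big(\|A\|_0+\frac{\tau(A)}{K\theta}\Big)}.$$

Inserting this and (15) into (11) completes the proof. ∎

**Proof of Corollary 5.** Apply Theorem 4 with $\theta=\delta/(8K)$ and $\alpha=1/20$. Then $t\lesssim\log(K/\delta)$, so (5) holds. Either alternative in the hypothesis gives $Kt\lesssim\tau+K\log(1/\delta)$. Conclude with Markov's inequality and Theorem 1(b). ∎

### A.5 Proof of Lemma 7

We use Lemmas 8 and 9 of Section A.6. Let

$$\mathcal E=\big\{\|G^{-1/2}\widehat GG^{-1/2}-I\|_{\rm op}\le1/2\big\}\cap\big\{\widehat m_k\le2m_k\text{ for all }k\big\}.$$

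*The probability of $\mathcal E$.* Put $\zeta(x)=G^{-1/2}E^\top x$. For a word $x$ of document $i$, its mean $\bar\zeta_i$ satisfies $\|\bar\zeta_i\|^2=\ell_i$, and $\mathbb E\|\zeta(x)\|^2=b_i$. Moreover $n^{-1}\sum_i\bar\zeta_i\bar\zeta_i^\top=I$. Write

$$\zeta(x)\zeta(x')^\top-\bar\zeta_i\bar\zeta_i^\top=(\zeta(x)-\bar\zeta_i)\zeta(x')^\top+\bar\zeta_i(\zeta(x')-\bar\zeta_i)^\top.$$

By (6), Lemma 8 and the independence of the documents,

$$\mathbb E\|G^{-1/2}\widehat GG^{-1/2}-I\|^2\le\frac8{n^2N}\sum_ib_i(\ell_i+b_i/N).$$

Also $\mathrm{Var}(\widehat m_k)\le m_k/(nN)$. Chebyshev's inequality gives (10).

*The error before projection.* Let $Y=(I-FE^\top)\widehat\Theta EG^{-1/2}$ and $Q'=QB_L^{-1}=FD_m$. On $\mathcal E$,

$$\widehat Q-Q'=Y\,(G^{1/2}\widehat G^{-1}G^{1/2})\,G^{-1/2}\mathrm{diag}(\widehat m)+F\,\mathrm{diag}(\widehat m-m).$$

By (9), $\|G^{-1/2}D_m\|_{\rm op}=\Lambda^{-1/2}$. So on $\mathcal E$,

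$$\|\widehat Q_{j\cdot}-Q'_{j\cdot}\|\le4\Lambda^{-1/2}\|Y_{j\cdot}\|+\|F_{j\cdot}\,\mathrm{diag}(\widehat m-m)\|.$$

Put $\xi(x)=x_j-F_{j\cdot}E^\top x$. Because $\Pi_i=Fu_i$, this function has mean zero in every document. Its second moment in document $i$ is at most $2(\Pi_{ji}+\sum_kF_{jk}^2u_{ki})$. Lemma 8 therefore gives $\mathbb E\|Y_{j\cdot}\|^2\le8\Lambda V_j$. Since $q_i\ge1$, we also have

$$\mathbb E\|F_{j\cdot}\,\mathrm{diag}(\widehat m-m)\|^2+\mathbb E(\widehat\mu_j-\mu_j)^2\le\frac{\sum_kF_{jk}^2m_k+\mu_j}{nN}\le V_j.$$

Hence $\eta_j:=\|\widehat Q_{j\cdot}-Q'_{j\cdot}\|+|\widehat\mu_j-\mu_j|$ satisfies $\mathbb E[\eta_j\mathbf 1_{\mathcal E}]\lesssim\sqrt{V_j}$.

*The projection.* Define $\check Q_{j\cdot}=P_{\widehat\mu_j}(\widehat Q_{j\cdot}-Q'_{j\cdot}+Q_{j\cdot})$. By Lemma 9, $\|\widetilde Q-\check Q\|_1\le2\|Q'-Q\|_1$.

The vector $Q_{j\cdot}$ is non-negative with sum $\mu_j$, so it lies within Euclidean distance $|\widehat\mu_j-\mu_j|$ of the range of $P_{\widehat\mu_j}$. Projections are non-expansive, so $\|\check Q_{j\cdot}-Q_{j\cdot}\|\le\eta_j$. Both $\check Q$ and $Q$ are non-negative with total sum one. Therefore

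$$\|\check Q-Q\|_1=2\sum_{j,k}(Q_{jk}-\check Q_{jk})_+\le2\|Q_{S^c}\|_1+2\sum_j\sqrt{s_j}\,\eta_j.$$

*The normalization.* Since $\|Q_{\cdot k}\|_1=\pi_k$, the triangle inequality gives $\|\widehat A_{\cdot k}-A_{\cdot k}\|_1\le2\|\widetilde Q_{\cdot k}-Q_{\cdot k}\|_1/\pi_k$. This also holds if $\widetilde Q_{\cdot k}=0$, as the right side is then $2$. Summing over $k$ and taking expectations on $\mathcal E$ gives (11). ∎

### A.6 Auxiliary lemmas

**Lemma 8.** *Let $x,x_1,\dots,x_N$ be i.i.d. with $N\ge2$, and let $\xi,\zeta$ be vector-valued functions with $\mathbb E\xi(x)=0$. Then $U=\{N(N-1)\}^{-1}\sum_{a\ne b}\xi(x_a)\zeta(x_b)^\top$ has mean zero, and*
$$\mathbb E\|U\|^2\le\frac{\mathbb E\|\xi(x)\|^2}N\Big(\|\mathbb E\zeta(x)\|^2+\frac4N\mathbb E\|\zeta(x)\|^2\Big).$$

*Proof.* Writing $\zeta=\mathbb E\zeta+\zeta_0$ splits $U$ into two orthogonal centered parts. The first has second moment $\mathbb E\|\xi\|^2\|\mathbb E\zeta\|^2/N$. In the second, terms indexed by different unordered pairs are orthogonal. Its second moment is thus at most $2\,\mathbb E\|\xi\|^2\,\mathbb E\|\zeta_0\|^2/\{N(N-1)\}$. Finally, $N-1\ge N/2$. ∎

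**Lemma 9.** *For all $a\ge0$ and $x,y\in\mathbb R^K$, we have $\|P_a(x)-P_a(y)\|_1\le2\|x-y\|_1$.*

*Proof.* The optimality conditions give $P_a(x)=(x-t_x\mathbf 1)_+$ for a scalar $t_x$. By symmetry, assume $t_x\ge t_y$. Then $P_a(x)-P_a(y)\le(x-y)_+$ in every coordinate. The left side sums to zero, so its $\ell_1$ norm is twice the sum of its positive entries. ∎
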